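\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rb}{\overline{R}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\Large\bf Minimax Redundancy for Convex Classes of\\[3pt]
Memoryless Sources over Growing Alphabets}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Prior knowledge about a source lowers the cost of universal compression.
For memoryless sources on a fixed alphabet of size $m$, with parameters in a
fixed convex polytope, Drmota, Shamir and Szpankowski determined the worst
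case minimax redundancy and the Bayes redundancy of Jeffreys' prior up to
$O(1/\sqrt n)$. We prove their formulas uniformly in the alphabet and in the
constraint, for all convex bodies, and also for the true average minimax
redundancy. If the body contains a copy of the probability simplex scaled by
$r$, the error is at most $\Lambda/\sqrt n$ for $n\ge\Lambda^2$, where
$\Lambda=r^{-\log_2m-O(1)}m^{O(\log\log m)}$. We construct polytopes showing
that the exponent $\log_2m$ is optimal. For $r=m^{-a}$, the formulas therefore
hold uniformly up to alphabets with $\log_2m\sim\sqrt{(\log_2n)/(2a)}$, and
this threshold is sharp. For constraints given by a partial order, including
monotone distributions, we obtain the constant term for $m$ almost as large as
$n^{1/5}$.
\end{abstract}

\section{Introduction}

A universal code must perform well for every source in a given class, and its
redundancy is the price of not knowing which source is active. The theory built
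by Davisson \cite{davisson}, Krichevsky and Trofimov \cite{kt}, Shtarkov
\cite{shtarkov} and Rissanen \cite{rissanen} gives this price a geometric form.
It is about $\frac12\log n$ per parameter, plus the logarithm of the Fisher
volume of the class. The volume term measures the gain from knowing constraints
on the parameters. To use it for a large alphabet, one needs to know how long the
sequence must be before the formula becomes accurate. We study this question
for convex constraints on memoryless sources.

Let $\Theta$ be the simplex of probability vectors
$\theta=(\theta_1,\ldots,\theta_m)$, and let $P_\theta(x^n)$ be the probability
of $x^n\in\{1,\ldots,m\}^n$ under the memoryless source $\theta$. Logarithms are
natural unless a base is shown. We identify a code with a distribution $Q$,
whose code lengths are $-\log Q(x^n)$. The \emph{average} and \emph{worst case}
minimax redundancies of $\cS\subseteq\Theta$ are
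\[
\Rb_n(\cS)=\min_Q\sup_{\theta\in\cS}D(P_\theta\|Q),\qquad
R_n^*(\cS)=\min_Q\sup_{\theta\in\cS}\max_{x^n}\log\frac{P_\theta(x^n)}{Q(x^n)},
\]
where $D$ is the Kullback--Leibler divergence. Put
\[
V(\cS)=\int_\cS\frac{d\theta_1\cdots d\theta_{m-1}}{\sqrt{\theta_1\cdots\theta_m}},
\qquad
F_n(\cS)=\frac{m-1}2\log\frac n{2\pi}+\log V(\cS).
\]
Drmota, Shamir and Szpankowski \cite[Theorem 1]{dss} showed that for fixed $m$
and a fixed convex polytope $\cS$,
\begin{equation}\label{eq-dss}
R_n^*(\cS)=F_n(\cS)+O(n^{-1/2}),\qquad
\Rb_n^{\rm asymp}(\cS)=F_n(\cS)-\frac{m-1}2+O(n^{-1/2}).
\end{equation}
Here $\Rb_n^{\rm asymp}$ is the Bayes redundancy of Jeffreys' prior, which is a
lower bound for $\Rb_n$. The constants depend on $m$ and $\cS$ in an unspecified
way, and general constraints that vary with $m$ are explicitly set aside in
\cite{dss}.

For fixed $m$, the expansion of $\Rb_n$ itself up to $o(1)$ is due to Clarke and
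Barron \cite{cb} in the interior of $\Theta$, and to Xie and Barron \cite{xb}
for $\cS=\Theta$. Takeuchi and Barron \cite{tb} treat the worst case for general
smooth families. Explicit bounds on $\Rb_n(\Theta)$ appeared recently in
\cite{bfbd,fbzbd}; the binary bounds of \cite{fbzbd} leave a gap of order
$1/\log n$. For growing $m$, the unconstrained class is analyzed in
\cite{dss,os,shamir06,sw}. Shamir \cite{shamir13} studied the leading term for
monotone distributions, and \cite{dss} gives their constant term for
$m=o(\log n/\log\log n)$. The closest work on arbitrary convex constraints in
high dimension is that of Mourtada \cite{mourtada}. He expresses the worst case
redundancy of a Gaussian location model through intrinsic volumes, and discusses
when the volume dominates. We know of no earlier version of (\ref{eq-dss}) that
is uniform over alphabets and convex constraints.

In Theorem~\ref{th-main} we give such a version. It covers every convex body
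and the true average redundancy $\Rb_n$. Its error depends only on $n$, $m$ and
the inradius $r$ of the body, and becomes small when $n$ exceeds roughly
$r^{-2\log_2m}$. One might expect a fixed polynomial in $m$ and $1/r$ to suffice.
Theorem~\ref{th-lower} shows that this is false, even for polytopes, and that
$2\log_2m$ is the correct exponent up to an additive constant. Both proofs use
Theorem~\ref{th-lambda}, which bounds the error for an individual body by the
growth rate of the volume of its neighborhoods.

Section~2 states the results and Section~3 proves them. Two auxiliary lemmas
are proved in the Appendix.

\section{Main Results}

By Shtarkov's formula \cite{shtarkov},
\[
R_n^*(\cS)=\log\sum_{x^n}\sup_{\theta\in\cS}P_\theta(x^n).
\]
Jeffreys' prior on $\cS$ is $dV/V(\cS)$. Its mixture and Bayes redundancy are
\[
M_\cS=\frac1{V(\cS)}\int_\cS P_\theta\,dV,\qquad
\Rb_n^{\rm asymp}(\cS)=\frac1{V(\cS)}\int_\cS D(P_\theta\|M_\cS)\,dV.
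\]
The mixture minimizes the integrated divergence, so
$\Rb_n^{\rm asymp}(\cS)\le\Rb_n(\cS)$. As in \cite{dss}, we write
$C(\cS)=V(\cS)/V(\Theta)$, where $V(\Theta)=\pi^{m/2}/\Gamma(m/2)$.

A \emph{convex body} is a closed convex set $\cS\subseteq\Theta$ with
$V(\cS)>0$. It may meet the boundary of $\Theta$ in any way. Its \emph{inradius}
is the largest $r\in(0,1]$ such that
\begin{equation}\label{eq-inradius}
(1-r)p+r\Theta\subseteq\cS\qquad\text{for some }p\in\Theta.
\end{equation}
Thus some source stays in the class under every contamination of weight $r$.
For example, the interval constraints $a_i\le\theta_i\le b_i$ $(i<m)$ of
\cite{dss}, with $\sum_{i<m}b_i\le1$, have inradius at least $\min_i(b_i-a_i)$.
From now on, all constants in $O$-terms are absolute.

\begin{theorem}\label{th-main}
There is an absolute constant $c_1$ with the following property. For $m\ge2$ and
$0<r\le1$, put
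\[
\Lambda=r^{-\log_2m-c_1}\,m^{c_1\log\log\mu},\qquad \mu=2+\min\{m,1/r\}.
\]
For every convex body $\cS$ of inradius at least $r$ and every $n\ge\Lambda^2$,
\begin{align}
\bigl|R_n^*(\cS)-F_n(\cS)\bigr|&\le\frac\Lambda{\sqrt n},\label{eq-main1}\\
\Bigl|\Rb_n(\cS)-F_n(\cS)+\frac{m-1}2\Bigr|&\le\frac\Lambda{\sqrt n}.\label{eq-main2}
\end{align}
The bound (\ref{eq-main2}) also holds for $\Rb_n^{\rm asymp}(\cS)$.
\end{theorem}

For fixed $m$ and $\cS$, this recovers (\ref{eq-dss}) and shows in addition that
$\Rb_n$ and $\Rb_n^{\rm asymp}$ differ by at most a constant times $n^{-1/2}$.
The next theorem shows that the factor $r^{-\log_2m}$ is necessary.

\begin{theorem}\label{th-lower}
There is an absolute constant $c_2$ with the following property. If $m\ge32$,
$0<r\le1$ and
\[
m^{c_2}\le n\le(c_2\,r\log m)^{8-2\log_2m},
\]
then some convex polytope $\cS$ of inradius at least $r$ satisfies
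\[
R_n^*(\cS)\ge F_n(\cS)+\log m,\qquad
\Rb_n(\cS)\ge F_n(\cS)-\frac{m-1}2+\log m.
\]
\end{theorem}

Taking logarithms in the two theorems gives the admissible alphabet sizes.

\begin{corollary}\label{cor-threshold}
Let $\mathcal E_n(m,r)$ be the supremum of the left side of (\ref{eq-main1}), or
of (\ref{eq-main2}), over all convex bodies of inradius at least $r$. Let
$n\to\infty$.

{\rm(i)} For each fixed $r$ there is $\beta>0$ such that $\mathcal E_n(m,r)\to0$
whenever $m\le n^\beta$.

{\rm(ii)} If $a,\beta>0$ are fixed and $\log_2m\sim\beta\sqrt{\log_2n}$, then
\[
\mathcal E_n(m,m^{-a})\longrightarrow
\begin{cases}0,&\beta<1/\sqrt{2a},\\ \infty,&\beta>1/\sqrt{2a}.\end{cases}
\]
\end{corollary}

\begin{remark}
The two theorems locate the critical length $r^{-2\log_2m}$ up to a factor
$r^{-O(1)}m^{O(\log\log m)}$, which we do not determine. In particular, we do not
know the best $\beta$ in part (i).
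\end{remark}

\medskip\noindent{\bf Individual Constraints.}
A particular body can behave much better than the worst one. Write $|A|$ for
Lebesgue measure, put $A^\tau=A+[-\tau,\tau]^m$ for $A\subseteq\RR^m$, and take
square roots of vectors coordinatewise. Define the \emph{sector} of $\cS$ and its
\emph{growth rate} by
\[
K(\cS)=\{t\sqrt\theta:\ 0\le t\le1,\ \theta\in\cS\},\qquad
\lambda(\cS)=\sup_{\tau>0}\frac1\tau\log\frac{|K(\cS)^\tau|}{|K(\cS)|}.
\]

\begin{theorem}\label{th-lambda}
Let $m\ge2$, let $\cS$ be a convex body, and put $\lambda=\lambda(\cS)$. Then
$2m\le\lambda\le2m^{3/2}/C(\cS)$. There is an absolute constant $c_3$ such that
\begin{align*}
R_n^*(\cS)&=F_n(\cS)+O\bigl(\lambda/\sqrt n\bigr)&&\text{if }n\ge c_3\lambda^2,\\
\Rb_n(\cS)&=F_n(\cS)-\frac{m-1}2+O\bigl(\lambda\sqrt{(\log m)/n}\bigr)
&&\text{if }n\ge c_3\lambda^2\log m.
\end{align*}
The second formula also holds for $\Rb_n^{\rm asymp}(\cS)$.
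\end{theorem}

Hence every convex class with $C(\cS)$ bounded below has worst case error
$O(m^{3/2}/\sqrt n)$, as does the unconstrained class \cite[Theorem 2]{dss}. This
order cannot be improved, because the coefficient of $n^{-1/2}$ in the expansion
of $R_n^*(\Theta)$ has order $m^{3/2}$ \cite{spa98}.

\medskip\noindent{\bf Order Constraints.}
Let $\prec$ be a partial order on the alphabet, with $e(\prec)$ linear
extensions. Let $\cS_\prec$ consist of the $\theta$ with $\theta_i\le\theta_j$
whenever $i\prec j$. By symmetry, $C(\cS_\prec)=e(\prec)/m!$. Label the symbols
so that $i\prec j$ implies $i<j$, and put $K=K(\cS_\prec)$. Every point of
$K^\tau+\tau(1,3,\ldots,2m-1)$ has the form $z+v$ with $z\in K$ and
$0\le v_1\le\cdots\le v_m\le2m\tau$. It therefore lies in $(1+2m^{3/2}\tau)K$.
Thus $\lambda(\cS_\prec)\le2m^{5/2}$, and Theorem~\ref{th-lambda} gives the
following.

\begin{corollary}\label{cor-order}
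Uniformly over partial orders, if $m=o(n^{1/5})$ then
\[
R_n^*(\cS_\prec)=F_n(\Theta)+\log\frac{e(\prec)}{m!}+O\bigl(m^{5/2}/\sqrt n\bigr).
\]
If $m^5\log m=o(n)$, the same formula holds for $\Rb_n(\cS_\prec)+\frac{m-1}2$,
with the error multiplied by $\sqrt{\log m}$.
\end{corollary}

For a total order, this replaces the error $O(m!\,m^{3/2}/\sqrt n)$ of
\cite[Theorem 3]{dss}.

\section{Analysis and Proofs}

We prove Theorem~\ref{th-lambda} first. It reduces the other two theorems to
estimates of volumes.

For measurable $E\subseteq\Theta$, let
$\widehat E=\{t\theta:0\le t\le1,\ \theta\in E\}$. On the positive orthant put
$\omega(x)=\prod_ix_i^{-1/2}$ and $\nu(dx)=\omega(x)\,dx$. Squaring the
coordinates maps $K(E)$ onto $\widehat E$, and
\begin{equation}\label{eq-polar}
|K(E)|=2^{-m}\nu(\widehat E)=\frac{2^{1-m}}m\,V(E).
\end{equation}

\subsection{Proof of Theorem~\ref{th-lambda}}

Write $K=K(\cS)$. This set need not be convex, but along the coordinate axes it
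behaves as if it were. The next lemma exploits this. It is a close relative of
Leinster's Steiner formula for $\ell_1$-convex sets \cite{leinster}.

\begin{lemma}\label{lem-tube}
{\rm(a)} If a compact set $W\supseteq K$ satisfies $|W^\tau|\le e^{\alpha\tau}|W|$
for all $\tau>0$, then $\lambda\le\alpha|W|/|K|$.

{\rm(b)} The set of $z\in K$ with $z+[-\tau,\tau]^m\not\subseteq K$ has volume at
most $\lambda\tau|K|$.

{\rm(c)} If $A\subset\RR^m$ is compact, $\varphi\ge0$ and
$\int_\RR\varphi\le2\tau$, then $\int_A\prod_i(1+\varphi(z_i))\,dz\le|A^\tau|$.
\end{lemma}

For $W=K(\Theta)$ we have $W+[0,2\tau]^m\subseteq(1+2\tau\sqrt m)W$, so (a) gives
$\lambda\le2m^{3/2}/C(\cS)$. The inclusion $K+[0,2\tau]^m\supseteq(1+2\tau)K$
gives $\lambda\ge2m$. Put $\eps=\lambda/\sqrt n$. By taking $c_3$ large, we may
assume that $\eps$ is small. In particular $n\ge m^2$.

We work with types $\bk=(k_1,\ldots,k_m)$, where $\sum_ik_i=n$. Let
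$P_\theta(\bk)$ be the multinomial law, and let $\bN$ be a random type with this
law. Spreading a distribution on types uniformly over each type class preserves
its divergence from $P_\theta$. Define
\[
M(\bk)=\int_\Theta P_\theta(\bk)\,dV,\qquad \zeta(y)=\sum_{i=1}^m\frac1{1+y_i}.
\]
Thus $M$ is the unnormalized Krichevsky--Trofimov mixture, and $\zeta$ is a
smoothed count of the rare symbols. We still write
$D(P_\theta\|M)=\E\log(P_\theta(\bN)/M(\bN))$. The next lemma collects the
consequences of Stirling's formula that we need. Part (b) is a version of an
estimate of Xie and Barron \cite{xb}.

\begin{lemma}\label{lem-stirling}
Let $n\ge m^2$. The following hold for all types $\bk$ and all $\theta\in\Theta$.

{\rm(a)} $P_{\bk/n}(\bk)=(n/2\pi)^{(m-1)/2}M(\bk)\,e^{O(\zeta(\bk))}$.

{\rm(b)} $D(P_\theta\|M)=\frac{m-1}2\log\frac n{2\pi e}+O(\zeta(n\theta))$.

{\rm(c)} There are disjoint cells $E_\bk\subseteq\Theta$, covering
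$\{\theta:\min_in\theta_i\ge3\}$, with $V(E_\bk)=M(\bk)e^{O(\zeta(\bk))}$. If
$\theta\in E_\bk$, then $\|\sqrt{n\theta}-\sqrt\bk\|_\infty\le2$ and
$\zeta(\bk)\le4\zeta(n\theta)$.
\end{lemma}

\medskip\noindent{\bf The Boundary Layer.}
Let $\Omega=\bigcup_{t>0}tK$. Measuring distances in the maximum norm, put
\[
\sigma(\theta)=\sqrt n\,\bigl(\operatorname{dist}(\sqrt\theta,\RR^m\setminus\Omega)
-\operatorname{dist}(\sqrt\theta,K)\bigr).
\]
At most one of the two distances is positive, and $\sigma(\theta)\ge0$ exactly
when $\theta\in\cS$. Moreover,
\begin{equation}\label{eq-sigma}
\sigma(\theta)\le\min_i\sqrt{n\theta_i},\qquad
|\sigma(\theta)-\sigma(\theta')|\le2\|\sqrt{n\theta}-\sqrt{n\theta'}\|_\infty.
\end{equation}
For $a\ge0$, let $V_a(E)=V(\cS)^{-1}\int_Ee^{a\zeta(n\theta)}dV$. We claim that
for $x\ge0$,
\begin{equation}\label{eq-layer}
V_0(\sigma\ge x)\ge1-\eps x,\qquad V_a(\sigma\ge-x)\le e^{\eps(x+2e^a)}.
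\end{equation}
The sector of $\{0\le\sigma<x\}$ lies in the set of Lemma~\ref{lem-tube}(b) with
$\tau=x/\sqrt n$. With (\ref{eq-polar}), this proves the first inequality. The
sector of $\{\sigma\ge-x\}$ lies in $K^{x/\sqrt n}$. At a point
$z=t\sqrt\theta$ of this sector we have $z_i^2\le\theta_i$, so
\[
e^{a\zeta(n\theta)}\le\prod_i\Bigl(1+\frac{e^a}{1+nz_i^2}\Bigr).
\]
The second inequality now follows from Lemma~\ref{lem-tube}(c) with
$\tau=2e^a/\sqrt n$ and the definition of $\lambda$.

Let $a,b$ be absolute constants, and let $\ell\ge1/2$ satisfy $\eps\ell\le1/2$.
Since $V_a\ge V_0$, (\ref{eq-layer}) gives
$V_a(|\sigma|<x)\le e^{\eps(x+2e^a)}-1+\eps x$. Therefore
\[
\int e^{-|\sigma|/\ell}\,dV_a=\int_0^\infty e^{-y}\,V_a(|\sigma|<\ell y)\,dy
\le\frac{e^{2\eps e^a}}{1-\eps\ell}-1+\eps\ell=O(\eps\ell).
\]
It follows that
$\int(\one_{\{\sigma\ge0\}}+be^{-|\sigma|/\ell})\,dV_a\le1+O(\eps\ell)$.
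Write $\sigma_\bk=\sigma(\bk/n)$. On $E_\bk$ we have $|\sigma-\sigma_\bk|\le4$,
and hence
\[
\one_{\{\sigma_\bk\ge0\}}+be^{-|\sigma_\bk|/\ell}
\le\one_{\{\sigma\ge0\}}+e^8(b+1)e^{-|\sigma|/\ell}.
\]
Lemma~\ref{lem-stirling}(c) and the integral bound, used with larger constants
$a,b$, now yield
\begin{equation}\label{eq-sum}
\sum_\bk M(\bk)e^{a\zeta(\bk)}
\bigl(\one_{\{\sigma_\bk\ge0\}}+be^{-|\sigma_\bk|/\ell}\bigr)
\le(1+O(\eps\ell))\,V(\cS).
\end{equation}

\medskip\noindent{\bf The Worst Case.}
We use the inequality $D(p\|q)\ge\|\sqrt p-\sqrt q\|_2^2$ for probability
vectors. If $\sigma_\bk<0$ and $\theta\in\cS$, it gives
\[
\frac{P_\theta(\bk)}{P_{\bk/n}(\bk)}=e^{-nD(\bk/n\|\theta)}
\le e^{-\sigma_\bk^2}\le2e^{-|\sigma_\bk|}.
\]
For $\sigma_\bk\ge0$, the supremum of this ratio over $\cS$ is 1. Shtarkov's
formula, Lemma~\ref{lem-stirling}(a) and (\ref{eq-sum}) with $\ell=1$ give
$R_n^*(\cS)\le F_n(\cS)+O(\eps)$.

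Conversely, by (\ref{eq-sigma}), every $\theta$ with $\sigma(\theta)\ge4$ lies in
a cell $E_\bk$ with $\bk/n\in\cS$. Keep only the types with $\bk/n\in\cS$ in
Shtarkov's sum. Using Lemma~\ref{lem-stirling}(a),(c), the inequality
$e^{-y}\ge2-e^y$ and (\ref{eq-layer}), we find for an absolute constant $a$ that
\[
e^{R_n^*(\cS)-F_n(\cS)}\ge\int_{\sigma\ge4}e^{-a\zeta(n\theta)}dV_0
\ge2V_0(\sigma\ge4)-V_a(\sigma\ge0)\ge1-O(\eps).
\]

\medskip\noindent{\bf The Average Case.}
Since $M_\cS\le M/V(\cS)$, we have
$D(P_\theta\|M_\cS)\ge D(P_\theta\|M)+\log V(\cS)$. Jensen's inequality and
(\ref{eq-layer}) give $\int_\cS\zeta(n\theta)\,dV_0\le\log V_1(\cS)=O(\eps)$.
Thus Lemma~\ref{lem-stirling}(b) yields
\[
\Rb_n(\cS)\ge\Rb_n^{\rm asymp}(\cS)\ge F_n(\cS)-\frac{m-1}2-O(\eps).
\]

For the upper bound we give extra weight to types near the boundary. The idea of
correcting Jeffreys' mixture near the boundary comes from \cite{xb,tb}. Let
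$\ell=\sqrt{\log m}$ and $U=|\sigma_\bN-\sigma(\theta)|/\ell$. Chernoff's bound
and the divergence inequality above give
$\Pr(|\sqrt{N_i}-\sqrt{n\theta_i}|\ge x)\le2e^{-x^2}$. By (\ref{eq-sigma}),
\[
\Pr(U\ge x)\le2m^{1-x^2/4}\le2^{2-x^2/4}\qquad(x\ge2).
\]
Hence $\E e^U\le\gamma$ for an absolute constant $\gamma$, and
$\E e^{-U}\ge1/\gamma$. Put $f(y)=\gamma^2e^{-|y|}+\min\{y,0\}$. If
$\theta\in\cS$, then $y_0=\sigma(\theta)/\ell\ge0$. Since
$\min\{y,0\}\ge-e^{-y}$,
\[
\E f(\sigma_\bN/\ell)\ge e^{-y_0}\bigl(\gamma^2\E e^{-U}-\E e^U\bigr)\ge0.
\]
Let $a$ be the implied constant in Lemma~\ref{lem-stirling}(b), and define the
code
\[
Q(\bk)=Z^{-1}M(\bk)\exp\bigl(f(\sigma_\bk/\ell)+a\zeta(\bk)\bigr),
\]
where $Z$ is the normalizing sum. By convexity,
$\E\zeta(\bN)\ge\zeta(n\theta)$. Consequently, for every $\theta\in\cS$,
\[
D(P_\theta\|Q)\le\frac{m-1}2\log\frac n{2\pi e}+\log Z.
\]
Finally, $e^{f(y)}\le\one_{\{y\ge0\}}+e^{\gamma^2}e^{-|y|}$, so (\ref{eq-sum})
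gives $Z\le(1+O(\eps\ell))V(\cS)$. This proves Theorem~\ref{th-lambda}.

\subsection{Proof of Theorem~\ref{th-main}}

Put $h=\log(1/r)$. By Theorem~\ref{th-lambda}, it suffices to prove
\begin{equation}\label{eq-goal}
\log\lambda(\cS)\le h\log_2m+O(h+\log m\,\log\log\mu).
\end{equation}
We may assume $h\ge400$. Indeed, for larger $r$ the case $h=400$ gives
$\log\lambda(\cS)=O(\log m)$, and $\log\log\mu\ge\log\log3>0$.

A small neighborhood of $\widehat\cS$ can be moved back into $\widehat\cS$ by a
slight contraction toward the inscribed simplex. The difficulty is that this
increases the very small coordinates, which can greatly reduce the density
$\omega$. We show that the mean logarithmic loss is nearly halved each time the
size of the move is multiplied by $r$. About $\log_2m$ such steps will suffice.

Define
\[
\eta=\frac1{10+\min\{h,\log m\}},\quad b=\log\frac{2e}\eta,\quad
\kappa=\frac{1/2+2b/h}{1-\eta},\quad
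J=\Bigl\lceil\frac{\log m}{\log(1/\kappa)}\Bigr\rceil.
\]
Since $h\ge400$, we have $1/2\le\kappa\le2/3$. Also $b=O(\log\log\mu)$,
$\kappa=1/2+O(\eta+b/h)$, and $\eta h\log m\le h+\log m$. Therefore
\begin{equation}\label{eq-J}
Jh\le h\log_2m+O(h+b\log m),\qquad mr^J\le m\kappa^J\le1.
\end{equation}

Let $\Delta=\widehat\Theta=\{v\ge0:\sum_iv_i\le1\}$, and let $q=(1-r)p$ with $p$
as in (\ref{eq-inradius}). A point of $q+r\Delta$ has coordinate sum at most 1.
After normalization it equals $(1-r')p+r'\theta$ for some $r'\le r$ and
$\theta\in\Theta$, and this belongs to $(1-r)p+r\Theta$. Hence
$q+r\Delta\subseteq\widehat\cS$. Consider the convex set
\[
T=\widehat\cS+r^{J+1}\Delta,
\]
and in this subsection let $\E$ denote expectation under the probability measure
$\nu/\nu(T)$ on $T$. For $s>0$ and $x$ with positive coordinates, put
\[
\phi_s(x)=\inf_{w>0}\Bigl(\sum_i\log^+\frac w{x_i}+\frac sw\Bigr),\qquad
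L(s)=\E\phi_s.
\]
Taking $w=1$ shows that $L(s)$ is finite. Rescaling $w$ shows that
$L(1)\le L(r)+mh$. The inequality $1+v_i/x_i\le\max\{1,w/x_i\}(1+v_i/w)$ gives
\begin{equation}\label{eq-loss}
\sum_i\log\Bigl(1+\frac{v_i}{x_i}\Bigr)\le\phi_s(x),\quad\text{that is,}\quad
\omega(x+v)\ge\omega(x)e^{-\phi_s(x)/2}\qquad(v\in s\Delta).
\end{equation}

\medskip\noindent{\bf The Halving Step.}
We prove that for $0<s\le1$,
\begin{equation}\label{eq-rec}
L(rs)\le\kappa L(s)+ms+O(\log m).
\end{equation}
Put $w_j=rs/j$. Let $j(x)$ be the least $j\in\{1,\ldots,m\}$ such that at most
$j$ coordinates of $x$ are $\le2w_j$. Set
\[
I(x)=\{i:x_i\le w_{j(x)}\},\qquad
\psi(x)=\sum_{i\in I(x)}\log\frac{w_{j(x)}}{x_i}.
\]
Then
\begin{equation}\label{eq-j}
\phi_{rs}(x)\le\psi(x)+j(x),\qquad j(x)\le1+2\phi_s(x)/h.
\end{equation}
The first inequality follows by taking $w=w_{j(x)}$. For the second, suppose
$k=j(x)-1\ge1$. By minimality, at least $k$ coordinates are $\le2rs/k$. Adding
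$s/k$ to $k$ of them in (\ref{eq-loss}) gives
$\phi_s(x)\ge k\log(1/(2r))\ge kh/2$.

Let $T_{j,I}$ be the part of $T$ on which $j(x)=j$ and $I(x)=I$. Let $B_{j,I}$ be
the cube $[0,w_j]^I$, with all other coordinates zero. If $x\in T_{j,I}$ and
$u\in B_{j,I}$, then $u\in rs\Delta$, because $\#I\le j$. Hence $u+sq$ belongs to
both $s\Delta$ and $sT$. By convexity and (\ref{eq-loss}),
\[
x+u+sq\in(1+s)T,\qquad \omega(x)e^{-\phi_s(x)/2}\le\omega(x+u+sq).
\]
Multiply the inequality by $\prod_{i\in I}\eta(w_j/x_i)^{1-\eta}$, which is at
least $\eta^je^{(1-\eta)\psi(x)}$. Average over $u\in B_{j,I}$ and integrate over
$x\in T_{j,I}$. On the right, change variables from $(x,u)$ to
$((x_i)_{i\in I},z)$ with $z=x+u$; the Jacobian is 1. Since
$w^{-1}\int_0^w\eta(w/t)^{1-\eta}dt=1$, integrating out the $x_i$ gives
\begin{equation}\label{eq-piece}
\int_{T_{j,I}}\eta^je^{(1-\eta)\psi-\phi_s/2}\,d\nu
\le\int_{T_{j,I}+B_{j,I}}\omega(z+sq)\,dz.
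\end{equation}
For fixed $j$, a point $z$ lies in at most $2^j$ of the sets $T_{j,I}+B_{j,I}$.
Indeed, any representation $z=x+u$ satisfies
\[
I\subseteq\{i:z_i\le2w_j\}\subseteq\{i:x_i\le2w_j\}.
\]
The middle set depends only on $z$ and $j$, and the last has at most $j$
elements. Multiply (\ref{eq-piece}) by $2^{-j}$ and sum over $I$ and $j$. Since
$\nu((1+s)T)=(1+s)^{m/2}\nu(T)$, we obtain
\[
\E\Bigl[(\eta/2)^{j(x)}e^{(1-\eta)\psi(x)-\phi_s(x)/2}\Bigr]\le m\,e^{ms/2}.
\]
Jensen's inequality and (\ref{eq-j}) now give
\begin{align*}
(1-\eta)L(rs)&\le\tfrac12L(s)+b\,\E j(x)+\log m+\tfrac12ms\\
&\le\bigl(\tfrac12+2b/h\bigr)L(s)+b+\log m+\tfrac12ms.
\end{align*}
As $\eta\le1/10$ and $b=O(\log m)$, this proves (\ref{eq-rec}).

\medskip\noindent{\bf Iteration.}
Combining (\ref{eq-rec}) at $s=1$ with $L(1)\le L(r)+mh$ gives $L(1)=O(mh)$.
Apply (\ref{eq-rec}) at $s=1,r,\ldots,r^{J-1}$. Since $r\le\kappa/2$,
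\[
L(r^J)=O(\kappa^Jmh+\log m)=O(h+\log m).
\]
By the definition of $T$,
\[
T+r^Jq=\widehat\cS+r^J(q+r\Delta)\subseteq(1+r^J)\widehat\cS.
\]
Thus (\ref{eq-loss}) and Jensen's inequality give
\[
(1+r^J)^{m/2}\nu(\widehat\cS)\ge\int_T\omega(x+r^Jq)\,dx\ge\nu(T)e^{-L(r^J)/2}.
\]
Since $mr^J\le1$, it follows that $\nu(T)/\nu(\widehat\cS)\le(m/r)^{O(1)}$.

Finally, put $\delta=r^{J+1}/(3m)$ and $W=K+[0,\delta]^m$, where $K=K(\cS)$.
Squaring maps $W$ into $T$, so $|W|/|K|\le(m/r)^{O(1)}$. Enlarge $W$ to $W^\tau$
one coordinate at a time. At each stage the set is a union of cubes of side
$\delta$, so every component of a section parallel to an axis has length at
least $\delta$. Each step therefore multiplies the volume by at most
$1+2\tau/\delta$. Lemma~\ref{lem-tube}(a) with $\alpha=2m/\delta$ gives
$\lambda(\cS)\le r^{-J}(m/r)^{O(1)}$. Together with (\ref{eq-J}), this proves
(\ref{eq-goal}) and Theorem~\ref{th-main}.

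\subsection{Proof of Theorem~\ref{th-lower}}

We join a simplex of inradius $r$ to a box of dimension $m-2$. The sides of the
box lie on about $\log_2m$ scales, and their number doubles from one scale to
the next. The resulting polytope has very small Fisher volume, although the box
alone is expensive to encode.

Let $A\ge e^{70}$ be a large absolute constant, and choose $c_2$ large in terms
of $A$. Put
\[
J=\lfloor\log_2m\rfloor-2\ge3,\qquad \rho=A^{-1}n^{-1/(2J-2)},\qquad
\xi=\rho^{J-1}=\frac{A^{1-J}}{\sqrt n}.
\]
The hypothesis forces $c_2r\log m<1$. Since $J-1\ge\log_2m-4$, it also gives
$n^{-1/(2J-2)}\ge c_2r\log m$. Hence
\begin{equation}\label{eq-rho}
12AJr\le\rho\le1/A.
\end{equation}
Divide the symbols $1,\ldots,m-2$ into $J$ groups of sizes $j_l=2^{l+1}$ for
$l<J$ and $j_J=m+2-2^{J+1}$. Then $j_l\le2^{l+3}$ for all $l$. For $i$ in group
$l$, set
\[
p_i=\frac1{4Jj_l},\qquad a_i=p_i\rho^{J-l},
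\]
and let $p_{m-1}=p_m=3/8$. Thus $p\in\Theta$ and $\sum_ia_i\le1/4$. Define
\begin{align*}
\cS_0&=\{\theta\in\Theta:\ \theta_i\le a_i\ (i\le m-2),\ \theta_{m-1}=\theta_m\},\\
\cS&=\operatorname{conv}\bigl(\cS_0\cup((1-r)p+r\Theta)\bigr).
\end{align*}
The polytope $\cS$ has inradius at least $r$, and $\theta_{m-1},\theta_m\ge1/4$
on $\cS$. Merging the last two symbols turns $\cS_0$ into the convex body
$\cS'=\{\theta_i\le a_i\ (i\le m-2)\}$ on $m-1$ symbols. Clearly
$V(\cS')\ge\prod_i2\sqrt{a_i}$.

\medskip\noindent{\bf The Volume.}
We show that
\begin{equation}\label{eq-vol}
V(\cS)\le32e^{136}\,\xi\,V(\cS').
\end{equation}
The set $\cS_0$ has measure zero. Every other point of $\cS$ can be written as
\[
\theta=(1-s)\theta'+s(1-r)p+sr\theta'',\qquad
0<s\le1,\quad\theta'\in\cS_0,\quad\theta''\in\Theta.
\]
Choose $u\in\{(1+r)^{-k}:k\ge1\}$ with $u\le s(1-r)<(1+r)u$. Then $s\le2u$, so
$|\theta_{m-1}-\theta_m|\le2ru$. Given the first $m-2$ coordinates, this confines
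$\theta_{m-1}$ to an interval of length $2ru$. For $i\le m-2$, the numbers
$y_i=\theta_i-up_i$ are nonnegative and satisfy $\sum_i(y_i-a_i)^+\le3ru$.
Imposing this last condition only within each group gives
\begin{equation}\label{eq-cover}
V(\cS)\le\sum_u8ru\prod_{l=1}^JG_l(u),\qquad
G_l(u)=\int_{y\ge0,\ \sum(y_i-a_i)^+\le3ru}\ \prod_i\frac{dy_i}{\sqrt{y_i+up_i}},
\end{equation}
where $i$ runs over group $l$ in the integral.

Fix $u$ and put $z_l=u\rho^{l-J}$ for $l\ge1$. Consider group $l$, and abbreviate
$j=j_l$ and $a=a_i$, so that $up_i=az_l$. The integral
$\alpha=\int_0^a(y+az_l)^{-1/2}dy$ satisfies
\[
a(a+az_l)^{-1/2}\le\alpha\le2\sqrt a\,\min\{1,z_l^{-1/2}\}.
\]
Splitting $G_l(u)$ according to the number $k$ of coordinates exceeding $a$, we
get
\[
G_l(u)\le\alpha^j\sum_{k=0}^j\binom jk\frac{(jx)^k}{k!},\qquad
x=\frac{3ru}{ja}=12Jrz_l\le\frac{z_{l+1}}A,
\]
where the last step uses (\ref{eq-rho}). The sum is at most $e^{2j\sqrt x}$,
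because $\binom jk\le j^k/k!$. It is also at most $e^j(1+x)^j$, because
$j^k/k!\le e^j$. Hence it is at most $e^{jg(x)}$, where $g$ is the increasing
function equal to $2\sqrt x$ for $x\le1$ and to $2+\log x$ for $x\ge1$. Therefore
\begin{equation}\label{eq-product}
\log\frac{\prod_lG_l(u)}{V(\cS')}
\le\sum_{l=1}^Jj_l\Bigl(g(z_{l+1}/A)-\tfrac12\log^+z_l\Bigr).
\end{equation}
The sequence $z_l$ decreases and $z_J=u<1$. Let $d\in\{0,\ldots,J-1\}$ be the
number of its terms exceeding 1. Since $\rho\le1/A\le e^{-70}$,
\[
g(z_{l+1}/A)\le
\begin{cases}
\log z_{l+1}-68,&l\le d-2,\\
\log z_{l+1}+2,&l=d-1,\\
2\cdot4^{d-l},&l\ge d.
\end{cases}
\]
We have $j_{l+1}=2j_l$ for $l<d$, and $j_1=4$. The logarithms in
(\ref{eq-product}) therefore telescope to $-2\log^+z_1$. The remaining positive
terms total at most $34\cdot2^d$. If $d\ge3$, they are cancelled by
$-68j_{d-2}=-34\cdot2^d$. Otherwise they total at most 136. Since $z_1=u/\xi$,
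\[
\prod_lG_l(u)\le e^{136}V(\cS')\min\{1,\xi^2/u^2\}.
\]
Summing two geometric series gives $\sum_uru\min\{1,\xi^2/u^2\}\le4\xi$. Now
(\ref{eq-cover}) yields (\ref{eq-vol}).

\medskip\noindent{\bf The Redundancy.}
We apply Theorem~\ref{th-lambda} to $\cS'$, whose sector is
\[
K'=\{z\in[0,\infty)^{m-1}:\ \|z\|_2\le1,\ z_i\le\sqrt{a_i}\,\|z\|_2\ (i\le m-2)\}.
\]
Let $a_*=\min_ia_i$, so that $\xi/(4m^2)\le a_*\le1/m$. Take $z\in K'$ and
$v\in[0,2\tau]^{m-1}$. Let $z'$ be $z+v$ with $4\tau/\sqrt{a_*}$ added to its last
coordinate. Since $z_{m-1}\ge\|z\|_2/2$,
\[
\|z\|_2+2\tau/\sqrt{a_*}\le\|z'\|_2\le1+6\tau/\sqrt{a_*}.
\]
The first inequality gives $z_i'\le\sqrt{a_i}\,\|z'\|_2$ for $i\le m-2$. Thus a
translate of $(K')^\tau$ lies in $(1+6\tau/\sqrt{a_*})K'$, and
\[
\lambda(\cS')^2\le36m^2/a_*\le144\,m^{4+\log_2A}\sqrt n.
\]
As $n\ge m^{c_2}$, Theorem~\ref{th-lambda} applies to $\cS'$ with both errors at
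most 1.

Restricting the class to $\cS_0$ and merging two symbols cannot increase either
minimax redundancy. Hence
\[
R_n^*(\cS)\ge F_n(\cS')-1,\qquad \Rb_n(\cS)\ge F_n(\cS')-\frac{m-2}2-1,
\]
where $F_n(\cS')$ is computed for $m-1$ symbols. By (\ref{eq-vol}),
\[
F_n(\cS')-F_n(\cS)\ge\log\frac1{\xi\sqrt n}-140=(J-1)\log A-140.
\]
Since $\log m\le3(J-1)$, the right side exceeds $1+\log m$ when $A$ is large
enough. This proves Theorem~\ref{th-lower}.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem-tube}}

Let $C_j=[-\tau,\tau]^j\times\{0\}^{m-j}$, and let $\Pi_j$ be the projection that
deletes coordinate $j$. For compact $A$, put $A_j=A+C_j$. Adding $[-\tau,\tau]$ to
a nonempty compact subset of a line increases its measure by at least $2\tau$,
with equality for an interval. By Fubini's theorem,
\begin{equation}\label{eq-step}
|A_j|-|A_{j-1}|\ge2\tau\,|\Pi_jA_{j-1}|.
\end{equation}
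Equality holds for $A=K$. To see this, note that a section of $K_{j-1}$ parallel
to axis $j$ is the projection on that axis of $K\cap B$, for some product of
intervals $B$. Squaring maps $K\cap B$ homeomorphically onto the intersection of
the convex set $\widehat\cS$ with a product of intervals. So $K\cap B$ is
connected, and the section is an interval or empty.

(a) Since $K_{j-1}\subseteq W_{j-1}$, summing over $j$ gives
$|K^\tau|-|K|\le|W^\tau|-|W|$. With $G=|W|/|K|\ge1$, we obtain
\[
|K^\tau|/|K|\le1+G(e^{\alpha\tau}-1)\le e^{G\alpha\tau}.
\]

(b) The set $\{z:z+C_j\subseteq K\}$ is an intersection of translates of $K$, so
its sections parallel to the axes are intervals. Passing from $j-1$ to $j$
therefore removes volume at most $2\tau|\Pi_jK|$. On the other hand,
(\ref{eq-step}) gives $2\tau\sum_j|\Pi_jK|\le(e^{\lambda\tau}-1)|K|$ for every
$\tau>0$. Letting $\tau\to0$ shows that $2\sum_j|\Pi_jK|\le\lambda|K|$, which
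proves (b).

(c) For a nonempty compact set $E\subset\RR$, we have
$\int_E(1+\varphi)\le|E|+2\tau\le|E+[-\tau,\tau]|$. Applying this to sections
parallel to axis $j$ gives
\[
\int_{A_{j-1}}\prod_{i\ge j}(1+\varphi(z_i))\,dz
\le\int_{A_j}\prod_{i>j}(1+\varphi(z_i))\,dz.
\]
Chaining these inequalities for $j=1,\ldots,m$ proves (c).

\subsection{Proof of Lemma~\ref{lem-stirling}}

(a) By the Cauchy--Schwarz inequality, $\zeta(\bk)\ge m^2/(n+m)\ge m^2/(2n)$, so
an error $O(m^2/n)$ can be absorbed into $O(\zeta(\bk))$. Stirling's formula
gives $\Gamma(n+m/2)/n!=n^{m/2-1}e^{O(m^2/n)}$ and, for all integers $k\ge0$,
\[
\frac{\Gamma(k+1/2)}{k!}=\frac{e^{O(1/(1+k))}}{\sqrt{1+k}},\qquad
\frac{k^ke^{-k}}{k!}=\frac{e^{O(1/(1+k))}}{\sqrt{2\pi(1+k)}}.
\]
Part (a) follows by comparing
\begin{align}
M(\bk)&=\frac{n!}{\Gamma(n+m/2)}\prod_i\frac{\Gamma(k_i+1/2)}{k_i!}
=\frac{n^{1-m/2}\,e^{O(\zeta(\bk))}}{\prod_i\sqrt{1+k_i}},\label{eq-M}\\
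P_{\bk/n}(\bk)&=\frac{n!}{n^ne^{-n}}\prod_i\frac{k_i^{k_i}e^{-k_i}}{k_i!}
=\frac{\sqrt{2\pi n}\,e^{O(\zeta(\bk))}}{\prod_i\sqrt{2\pi(1+k_i)}}.\nonumber
\end{align}

(b) By (a),
\[
D(P_\theta\|M)=\frac{m-1}2\log\frac n{2\pi}
-\sum_i\E\Bigl[N_i\log\frac{N_i}{n\theta_i}\Bigr]+O(\E\zeta(\bN)),
\]
where a term with $\theta_i=0$ is zero. The binomial estimate
$\E(1+N_i)^{-1}\le\min\{1,1/(n\theta_i)\}$ gives
$\E\zeta(\bN)\le2\zeta(n\theta)$. It remains to check that
\[
\E\Bigl[N_i\log\frac{N_i}{n\theta_i}\Bigr]
=\frac{1-\theta_i}2+O\Bigl(\frac1{1+n\theta_i}\Bigr).
\]
If $n\theta_i\le1$, the left side lies in $[0,1]$, because
$x-1\le x\log x\le x(x-1)$. If $n\theta_i>1$, substitute $x=N_i/(n\theta_i)$ in
\[
x\log x=(x-1)+\tfrac12(x-1)^2-\tfrac16(x-1)^3+O((x-1)^4),
\]
which holds uniformly for $x\ge0$. The second, third and fourth central moments
of $N_i$ are $n\theta_i(1-\theta_i)$, $O(n\theta_i)$ and $O((n\theta_i)^2)$. This
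gives the estimate, and summing over $i$ proves (b).

(c) Let $E_\bk$ consist of the points $\theta=y/(n+2m)$ with
\[
y_i=k_i+2+v_i-v_{i-1},\qquad v_0=v_m=0,\qquad
v_1,\ldots,v_{m-1}\in[-\tfrac12,\tfrac12).
\]
In the coordinates $y_1+\cdots+y_j$, $j<m$, these sets are half-open unit cubes
with distinct integer centers. They are therefore disjoint, and each has unit
volume in $(y_1,\ldots,y_{m-1})$. On $E_\bk$ we have $k_i+1\le y_i\le k_i+3$, so
\[
V(E_\bk)=\frac{(n+2m)^{1-m/2}\,e^{O(\zeta(\bk))}}{\prod_i\sqrt{1+k_i}}.
\]
By (\ref{eq-M}), this equals $M(\bk)e^{O(\zeta(\bk))}$. Every $y$ with sum $n+2m$
has a representation of the above form with an integer vector $\bk$ of sum $n$,
and $\bk\ge0$ when all $y_i\ge3$. This proves the covering property. Finally, on
$E_\bk$,
\[
0\le\sqrt{y_i}-\sqrt{k_i}\le\sqrt3,\qquad
0\le\sqrt{y_i}-\sqrt{n\theta_i}\le m/\sqrt n\le1,\qquad
1+n\theta_i\le4(1+k_i).
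\]
These give the last two assertions.

\end{document}
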